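# Counting Continuous Branches in the Theorem of the Alternative, the Key-Theorem, and the Vector-Maximum Problem

Claude

*Autonomous unpublished manuscript*

**Summary:** We count the continuous maps needed to obtain, from an $n\times k$ matrix, the solutions promised by the theorem of the alternative and by the key-theorem. For the nonnegative orthant and $k\le n$ the exact numbers are $nk-k(k+1)/2+2$ and $nk-k(k-1)/2+1$. The lower bounds come from chains of faces and are exact for circular cones too. For a certain non-polyhedral cone in $\mathbb R^3$ no finite number suffices.

## 1. Introduction

Let $B$ be a real $n\times k$ matrix and $Q\subset\mathbb R^n$ an ordering cone, by which we mean a closed, convex, pointed cone with nonvoid interior $Q^o$. Let $Q^+=\{\eta\mid \eta^Ty\ge0\ \forall y\in Q\}$. By the theorem of the alternative, exactly one of the systems

$$Bx\in Q^o,\tag{1}$$

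$$B^T\eta=0,\quad \eta\in Q^+\setminus\{0\}\tag{2}$$

is solvable. Lehmann and Oettli [1], extending Tucker's key-theorem [2], showed that

$$Bx\in Q,\quad B^T\eta=0,\quad \eta\in Q^+,\quad Bx+\eta\in(Q+Q^+)^o\tag{3}$$

is solvable whenever $Q-B\mathbb R^k$ is closed, in particular whenever $Q$ is polyhedral.

We ask how far these existence statements can be improved towards continuous dependence on $B$. Into how few sets can the matrices be divided, so that a solution can be chosen continuously on each set? No regularity is required of the sets. For $k\le n-1$ the answers include the following.

| Ordering cone | Alternative | Key-theorem |
|---|---|---|
| self-dual circular cone | $k+2$ | $2k+1$ |
| orthant, or any self-dual polyhedral cone | $nk-\frac{k(k+1)}2+2$ | $nk-\frac{k(k-1)}2+1$ |
| a certain cone in $\mathbb R^3$ | countably infinite | countably infinite |

For the alternative, the polyhedral value does not require self-duality. For the key-theorem, no semialgebraic cone needs more sets than the orthant. In the last section we consider the linear vector-maximum problem with $m$ variable constraints on a fixed $p$-dimensional polytope, where the number is $mp+1$.

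Questions of this kind go back to Smale [3] and Hertling [4]. Each leaf of a computation tree with continuous operations yields a continuous solution map, so our numbers are lower bounds for the number of leaves. The closest result known to us is due to Ziegler [5], who calls the quantity the least discrete advice. He proved that exactly $n$ sets are needed to find a nonzero solution of a singular homogeneous $n\times n$ system of equations. Pauly [6] classified bounded linear inequalities and matrix games by reducibility, taking all sizes together. We know of no earlier determination of the numbers above, which for inequalities turn out to be quadratic in the size.

The device of eliminating one continuous map at each level of a nested sequence of limits comes from [4], [5]. The new step is a descent through the faces of $Q^+$ which can be started afresh with every column of $B$. The upper bounds use standard semialgebraic geometry and Hoffman's inequality [7].

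## 2. Prerequisites

A *problem* assigns to each point $w$ of a Euclidean space a set $S(w)$ of solutions in another Euclidean space. We call $w$ an *instance* if $S(w)\ne\emptyset$. A *branch* is a continuous map $s$, defined on an arbitrary set of instances, with $s(w)\in S(w)$. The *branch number* is the least cardinality of a family of branches whose domains cover all instances.

We write $\alpha(Q,k)$ for the branch number of the alternative. Its solutions are the pairs $(x,0)$ satisfying (1) and the pairs $(0,\eta)$ satisfying (2). We write $\kappa(Q,k)$ for the branch number of (3). Every matrix for which (3) is solvable counts as an instance, whether or not $Q-B\mathbb R^k$ is closed. Throughout, $k\ge1$. The following facts will be used.

**i)** Given a finite family of branches, let $\nu(w)$ be the number of those whose domain has $w$ in its closure. Then $\nu(w')\le\nu(w)$ for all $w'$ near $w$, and $\nu(w)\ge1$ if $w$ is covered.

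**ii)** Let $S(w)\subset R(w)$ for all $w$, where $R$ has closed graph. Let $s$ be a member of the family which is defined at $w$. Suppose that $w_t\to w$ and that some neighbourhood $U$ of $s(w)$ misses $R(w_t)$ for all large $t$. Then

$$\nu(w_t)\le\nu(w)-1\quad\text{for all large }t.$$

To see this, take $U$ compact and let $X$ be the domain of $s$. Choose an open set $V\ni w$ with $s(X\cap V)\subset U$. If $w_t\in V\cap\overline X$, compactness and the closed graph give a point of $U\cap R(w_t)$. Hence $s$ is not counted in $\nu(w_t)$ for large $t$. Neither is any branch which is not counted in $\nu(w)$.

**iii)** Let $Z$ have nonvoid convex values and closed graph over some set of parameters. The point of least norm in $Z(w)$ is continuous at every $w$ where $Z$ is lower semicontinuous. Indeed, along a sequence tending to $w$ the least norms have upper limit at most the least norm at $w$, and every cluster point lies in $Z(w)$. Continuity at $w$ also holds if $Z(w)$ is a single point and the values of $Z$ are uniformly bounded.

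**iv)** Let $Z=\{u\mid Cu\ge c\}\ne\emptyset$. Hoffman's inequality [7] holds in the form

$$\operatorname{dist}(u,Z)\le \max_I\sigma(C_I)^{-1}\,|(c-Cu)_+|.$$

Here $I$ runs through the nonvoid linearly independent sets of rows, and $\sigma$ is the least singular value. (If $C=0$, the distance is zero.) For if $v\neq u$ is the nearest point, then $v-u=C_I^T\mu$ with $\mu\ge0$ and $I$ independent and active at $v$. Thus $|v-u|^2=\mu^T(c-Cu)_I$, while $|\mu|\le|v-u|/\sigma(C_I)$.

Consequently $Z$ is lower semicontinuous in $(C,c)$ on any set of solvable systems on which the family of independent sets of rows of $C$ is locally constant.

**v)** Every semialgebraic relation has a semialgebraic selection on its domain. A semialgebraic map is continuous on each cell of some finite semialgebraic partition. A nonvoid semialgebraic set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$. See [8, Chapters 3, 4, 6].

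It follows that the discontinuities of a semialgebraic map form a semialgebraic set of smaller dimension than the domain. Restricting to this set and repeating, we find that a domain of dimension at most $d$ can be divided into $d+1$ sets on each of which the map is continuous.

**vi)** Put

$$d(n,k)=\sum_{i=1}^n\min(i,k).$$

The semialgebraic set $\{BB^T\mid B\in\mathbb R^{n\times k}\}$ has dimension at most $d(n,k)$. Indeed, multiplication on the right by an orthogonal matrix makes $b_{ij}=0$ for $j>i$, and this leaves $d(n,k)$ entries.

**vii)** A face $G$ of $Q^+$ is *exposed* by $c\in Q$ if $G=\{\eta\in Q^+\mid c^T\eta=0\}$. In particular $0$ exposes $Q^+$. Let $\ell_j$ be the minimum, over all maximal chains of faces of $Q^+$, of the number of members of dimension greater than $j$. Put

$$\lambda(Q,k)=\ell_1+\dots+\ell_k.$$

If $Q$ is polyhedral, then $\ell_j=\max(n-j,0)$ and $\lambda(Q,k)=d(n-1,k)$.

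We call $Q^+$ *strictly convex* if $n\ge2$ and all its faces other than $\{0\}$ and $Q^+$ are rays. Circular cones are examples. Here $\lambda(Q,k)=\min(k,n-1)$. In both cases all faces are exposed.

## 3. Theorems

We fix $e\in Q^o$ and put

$$K=\{\eta\in Q^+\mid e^T\eta=1\},\qquad \Pi(B)=\{\eta\in K\mid B^T\eta=0\}.$$

These sets are compact and convex. For both problems we apply ii) with

$$R(B)=\{(x,\eta)\mid Bx\in Q,\ \eta\in Q^+,\ B^T\eta=0\}.$$

**Theorem 1 (branches of the alternative):** Let $Q$ be an ordering cone such that all faces of $Q^+$ are exposed. Then

$$\alpha(Q,k)\ge\lambda(Q,k)+2.$$

Equality holds if $Q$ is polyhedral, and also if $Q^+$ is strictly convex.

**Proof:** Fix a finite covering family of branches. Let $1\le j\le k$, and let $G\ne\{0\}$ be a face of $Q^+$. We say that a matrix $B$ with columns $c_1,\dots,c_k$ has *type* $(j,G)$ if

- $c_{j+1}=\dots=c_k=0$;
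- $c_j$ exposes $G$;
- $\Pi(B)$ meets the relative interior of $G$.

The zero matrix has type $(1,Q^+)$. For $\zeta'\in K$ put

$$B[\zeta']=B-e\,\zeta'^TB.$$

Then $\zeta'\in\Pi(B[\zeta'])$, and the columns of $B$ orthogonal to $\zeta'$ are unchanged. Moreover $B[\zeta']\to B$ as $\zeta'$ tends to a point of $\Pi(B)$. We use three moves, each starting from a matrix $B$ of type $(j,G)$.

*(a) Descent.* If $\dim G>j$, there are a maximal proper face $G'\neq\{0\}$ of $G$ and a matrix $B'$ of type $(j,G')$ with $\nu(B')\le\nu(B)-1$.

Take a branch defined at $B$. Its second component is a positive multiple of some $\eta\in\Pi(B)$. The set $\Pi(B)$ is cut out of $G$ by $j$ equations, namely those given by $e,c_1,\dots,c_{j-1}$. It meets the relative interior of $G$, so it has positive dimension and contains a relative interior point $\omega\ne\eta$ of $G$.

Prolong the segment from $\eta$ through $\omega$ to its last point $\zeta$ in $\Pi(B)$. Then $\zeta$ lies on the relative boundary of $G$. Let $G'$ be a maximal proper face of $G$ containing $\zeta$. Since $\omega\notin G'$, we have $\eta\notin G'$.

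Let $c'$ expose $G'$, and obtain $B_\varepsilon$ from $B$ by adding $\varepsilon c'$ to column $j$. For every $\varepsilon>0$ the new column exposes $G'$, and $\zeta\in\Pi(B_\varepsilon)$. All second components in $R(B_\varepsilon)$ lie in the closed cone $G'$. By ii) we can fix $\varepsilon$ with $\nu(B_\varepsilon)\le\nu(B)-1$. Now take $B'=B_\varepsilon[\zeta']$, where $\zeta'\in K$ is a relative interior point of $G'$ close to $\zeta$, and apply i).

*(b) Restart.* Let $\zeta'\in K$ be an interior point of $Q^+$ close enough to a point of $\Pi(B)$. By i), $B'=B[\zeta']$ satisfies $\nu(B')\le\nu(B)$. If $j<k$, then $B'$ has type $(j+1,Q^+)$.

*(c) Exit.* Add $\varepsilon e$ to column $j$. This column now lies in $Q^o$, so (1) is solvable and all second components in $R$ vanish. By ii), $\nu$ decreases for small $\varepsilon>0$.

Start at the zero matrix. For $j=1,\dots,k$ in turn, repeat (a) until $\dim G\le j$, and then apply (b) if $j<k$. The faces visited for a given $j$ form the upper part of a maximal chain, so (a) is used at least $\ell_j$ times. Finish with (c). Altogether $\nu$ decreases at least $\lambda(Q,k)+1$ times, and its last value is at least $1$. This proves the lower bound.

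For the upper bounds, let $X_+$ be the open set of matrices for which (1) is solvable. One branch covers it, namely the point of least norm in $\{x\mid Bx-e\in Q\}$. This set is lower semicontinuous, because each of its points $x$ satisfies $B(1+\delta)x-e\in Q^o$ for $\delta>0$. It remains to cover the matrices with $\Pi(B)\ne\emptyset$ by $\lambda(Q,k)+1$ branches.

Let $Q$ be polyhedral. The case $n=1$ is trivial. Otherwise write

$$K=\{\eta_0+Ju\mid Eu\ge f\},$$

where the $n-1$ columns of $J$ are a basis of $e^\perp$. Put $C=J^TB$ and $H=CC^T$. The condition $B^T\eta=0$ becomes $C^Tu=-B^T\eta_0$. This equation is solvable and $\ker H=\ker C^T$. Therefore $\Pi(B)$ is described by

$$Eu\ge f,\qquad Hu=-CB^T\eta_0.\tag{4}$$

The family of independent sets of rows of the coefficient matrix $(E;H;-H)$ is a semialgebraic function of $H$ with finitely many values. By v) and vi), the possible $H$ can be divided into $d(n-1,k)+1$ sets on each of which this family is locally constant. All data in (4) are continuous in $B$. By iii) and iv), the least-norm solution of (4) gives a branch over each of these sets.

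Finally let $Q^+$ be strictly convex, and put $\rho=\min(k,n-1)$. For $0\le r\le\rho$ let $X_r$ consist of the matrices of rank $r$ for which $\Pi(B)$ meets the interior of $Q^+$. Let $Y$ consist of the other matrices with $\Pi(B)\ne\emptyset$. Always select the point of least norm in $\Pi(B)$.

On $X_r$ the kernel of $B^T$ varies continuously, and the interior points of $Q^+$ are dense in $\Pi(B)$. Hence $\Pi$ is lower semicontinuous there, and the selection is continuous. On $Y$ the set $\Pi(B)$ is a single point. The selection is even continuous on $X_\rho\cup Y$, by iii): if $\rho=k$ then $X_\rho$ is open, and if $\rho=n-1$ then $\Pi(B)$ is a single point on $X_\rho$ too. Thus $\rho+1$ branches suffice. ∎

**Theorem 2 (branches of the key-theorem):** Let $Q=Q^+$ be an ordering cone all of whose faces are exposed. Then

$$\kappa(Q,k)\ge\lambda(Q,k)+\min(k,n)+1,\tag{5}$$

with equality if $Q$ is polyhedral or strictly convex. For every semialgebraic ordering cone, self-dual or not,

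$$\alpha(Q,k)\le d(n,k)+1,\qquad\kappa(Q,k)\le d(n,k)+1.\tag{6}$$

**Proof:** Let $Q=Q^+$, and let $B$ have type $(j,G)$. We first check that $B$ is an instance of (3). Take $\zeta\in\Pi(B)$ in the relative interior of $G$. If $t\in Q$ is orthogonal to $c_j+\zeta$, then $t\in G$ and $t^T\zeta=0$. Since $t$ is nonnegative on $G$, it vanishes on $G$, and so $t^Tt=0$. Hence $c_j+\zeta\in Q^o$, as required.

Every solution of (3) at $B$ has $\eta\ne0$, since (1) is unsolvable. Moves (a) and (c) therefore remain valid for any finite covering family of branches of (3).

If $G\ne Q$, move (b) now also decreases $\nu$. Let $(x,\eta)$ be the value of a branch at $B$. Since $\eta\in G$ lies on the boundary of $Q$, we have $Bx\ne0$. Thus $B'x'\ne0$ for all $(B',x')$ near $(B,x)$. But let $B'=B[\zeta']$ with $\zeta'\in K\cap Q^o$. Then $B'x'\in Q$ and $\zeta'^TB'x'=0$ force $B'x'=0$. Hence ii) applies.

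Start at the zero matrix. For each $j\le\min(k,n-1)$, descend until $\dim G\le j$ and then restart. This decreases $\nu$ by at least $\ell_j+1$. The matrix reached at the end is an instance, since $\Pi$ contains a point of $Q^o$. If $k\ge n$, it has type $(n,Q)$, and (c) gives one further decrease, again ending at an instance. Since $\ell_j=0$ for $j\ge n$, this proves (5).

For (6), note that $H=BB^T$ has the range of $B$ and the kernel of $B^T$. For either problem, $H$ is therefore an instance whenever $B$ is. Select a solution $(y,\eta)$ for the matrix $H$ as a semialgebraic function of $H$. Then $(B^Ty,\eta)$ is a solution for $B$, and (6) follows from v) and vi).

For self-dual polyhedral $Q$ the bounds (5) and (6) on $\kappa$ coincide, because

$$d(n-1,k)+\min(k,n)=d(n,k).$$

Let $Q=Q^+$ be strictly convex, and keep the notation of the preceding proof. The branches found there on $X_+,X_0,\dots,X_\rho$ also solve (3). For $B\in Y$ the kernel of $B^T$ misses $Q^o$. By the theorem of the alternative, the range of $B$ then contains a point $y\in K$. This range also misses $Q^o$, so $y$ is unique.

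By iii), $y$ and the single point $\eta$ of $\Pi(B)$ are continuous on $Y$. They are orthogonal, so they lie on different rays, and $y+\eta\in Q^o$. The least-norm solution of $Bx=y$ is continuous as long as the rank of $B$ is fixed. On $Y$ the rank lies between $1$ and $\rho$. This gives $2\rho+2$ branches in all, which matches (5) if $k\ge n$. If $k\le n-1$, the disjoint open sets $X_+$ and $X_k$ can share one branch, which leaves $2k+1$. ∎

Without semialgebraicity, (6) fails already in dimension three.

**Theorem 3:** For every ordering cone, countably many branches suffice for either problem. There is an ordering cone $Q\subset\mathbb R^3$ for which (3) is solvable for every $B$, and for which $\alpha(Q,k)$ and $\kappa(Q,k)$ are infinite for all $k\ge1$.

**Proof:** System (1) needs only one branch. The solution set of (2), or of (3), is a convex and relatively open subset of a closed convex set $Z(B)$. We obtain $Z(B)$ by omitting the condition $\eta\ne0$, respectively the last condition in (3). If solutions exist, the two sets have the same affine hull.

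Choose a coordinate projection $\pi$ which maps this affine hull bijectively onto a coordinate space, possibly of dimension zero. The image of the solution set contains a rational point $v$. Then $Z(B)\cap\pi^{-1}(v)$ is a single point, it is a solution, and its norm is at most some integer $N$. On the set of all $B$ with these three properties this point is continuous, by iii). There are only countably many triples $(\pi,v,N)$.

For the example, let $r_1,r_2,\dots$ enumerate the rationals in $(0,1)$, and put

$$K_0=\Big\{\sum_{i\ge1}t_i2^{-i}(1,r_i)\ \Big|\ 0\le t_i\le1\Big\}\subset[0,1]^2.$$

This set is compact and convex, with nonvoid interior. Let $Q^+$ be the cone generated by $K_0\times\{1\}$, and take $e=(0,0,1)^T$. Any two nonzero vectors of $Q^+$ have positive inner product. Hence $Q^+\setminus\{0\}\subset Q^o$ and $Q+Q^+=Q$. Every solution of the alternative therefore solves (3). When (2) is solvable, every solution of either problem has $\eta\ne0$.

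For $0<r<1$ put $\mu(r)=\min\{u_2-ru_1\mid u\in K_0\}$. Let $B_r$ have first column $(-r,1,-\mu(r))^T$ and zeros elsewhere. Then $B_r$ is continuous in $r$, and $\Pi(B_r)$ consists of the points $(u,1)$ with $u$ a minimizer. Minimizing term by term, we see that their first coordinates fill the interval between

$$f_-(r)=\sum_{r_i<r}2^{-i}\quad\text{and}\quad f_+(r)=\sum_{r_i\le r}2^{-i}.$$

Suppose that there is a finite covering family. Choose a rational $r\in(0,1)$ with $\nu(B_r)$ least, and let $\eta$ be the second component of a branch at $B_r$. Since $f_-(r)<f_+(r)$ and $\eta_3>0$, we have

$$\eta_1>f_-(r)\eta_3\quad\text{or}\quad\eta_1<f_+(r)\eta_3.$$

In the first case let rationals $r'$ increase to $r$. All second components $\eta'$ in $R(B_{r'})$ satisfy $\eta'_1\le f_-(r)\eta'_3$. By ii), $\nu(B_{r'})<\nu(B_r)$ for $r'$ close to $r$, a contradiction. In the second case let $r'$ decrease to $r$ and argue in the same way. ∎

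## 4. Corollaries

Inserting the values from vii) gives the first corollary.

**Corollary 1:** Let $k\le n$. For every polyhedral ordering cone in $\mathbb R^n$, whatever the number of its facets,

$$\alpha(Q,k)=nk-\frac{k(k+1)}2+2.$$

The largest value of $\kappa(Q,k)$ over all semialgebraic ordering cones in $\mathbb R^n$ is

$$nk-\frac{k(k-1)}2+1.$$

It is attained by every self-dual polyhedral cone, in particular in Tucker's case $Q=\mathbb R^n_+$.

**Corollary 2:** Let $Q$ be the cone of positive semidefinite real symmetric $m\times m$ matrices, with the trace inner product, and let $n=m(m+1)/2$. Then the lower bounds of Theorems 1 and 2 hold with

$$\lambda(Q,k)=\sum_{i=1}^m\min\Big(k,\frac{i(i+1)}2-1\Big).$$

For $k\ge n-1$ this equals $m(m+1)(m+2)/6-m$.

**Proof:** The cone is self-dual. Its faces are exposed and correspond to the subspaces of $\mathbb R^m$. The members of any maximal chain therefore have dimensions $i(i+1)/2$ for $0\le i\le m$. ∎

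For $k=n$ the semidefinite branch numbers thus lie between constant multiples of $n^{3/2}$ and $n^2$. We have not determined their order.

The proof of Theorem 2 passes through matrices of deficient rank. The count in Tucker's case remains quadratic when these are excluded.

**Corollary 3:** Let $Q=\mathbb R^n_+$ and $k\le n$. On the matrices of rank $k$, the branch number of (3) is $k(n-k)+1$.

**Proof:** The orthogonal projectors of rank $k$ form a semialgebraic set of dimension $k(n-k)$. Select $y=Bx$ and $\eta$ as semialgebraic functions of the projector onto the range of $B$, and put $x=(B^TB)^{-1}B^Ty$. By v), this gives the upper bound.

For the lower bound, recall that in (3) the vectors $Bx$ and $\eta$ have complementary supports. These supports are determined by $B$, since $\eta^TBx'=0$ for any two solutions $(x,\eta)$ and $(x',\eta')$. They are locally constant on each branch.

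Let $B=\binom{I}{A}$ and start with $A=0$. Make the entries of $A$ nonzero one at a time, row by row and from left to right. In each row take the first $k-1$ entries negative and the last positive.

Suppose that $i-1$ rows are complete and that row $i\le n-k$ has $j<k$ nonzero entries. Take $x_1=\dots=x_j=0$ and the other coordinates positive, with $x_k$ large. Let $\eta$ equal $1$ on the incomplete rows of $A$, put $\eta_l=|a_{il}|$ for $l\le j$, and let $\eta$ vanish elsewhere. This solves (3), and the support of $\eta$ is

$$\{1,\dots,j\}\cup\{k+i,\dots,n\}.$$

When all rows are complete, the support is empty. So the $k(n-k)+1$ stages have different supports.

At each stage choose a branch defined at the current matrix, and an open neighbourhood in which that branch has constant support. Take each new entry so small that the matrix stays in all neighbourhoods chosen before. Then the chosen branches are all different. ∎

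## 5. An application to the vector-maximum problem

We take the problem of [1, Section 5] with polyhedral constraints, some of which are fixed and ensure boundedness. Let $T\subset\mathbb R^p$ be a fixed polytope with nonvoid interior, and let $Q\subset\mathbb R^q$ be any ordering cone. The data are $A\in\mathbb R^{m\times p}$, $a\in\mathbb R^m$ and $B\in\mathbb R^{q\times p}$, where $m,p,q\ge1$. Put

$$Z=\{x\in T\mid Ax+a\ge0\},\qquad\Gamma=\{-Bx\mid x\in Z\}.$$

A point $\bar b\in\Gamma$ is $Q$-minimal if $\Gamma$ misses $\bar b-Q^o$. For data with $Z\ne\emptyset$ we consider two problems: to find a point of $Z$, and to find a $Q$-minimal point of $\Gamma$.

**1)** For either problem $mp+1$ branches suffice.

**Proof:** Write $T=\{x\mid Ex\ge f\}$. By v), the matrices $A$ can be divided into $mp+1$ sets on each of which the family of independent sets of rows of $(E;A)$ is locally constant. Over each of these sets $Z$ is lower semicontinuous, by iv). Together with iii) this settles the first problem.

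Since $T$ is compact, $Z$ and $\Gamma$ are continuous in the Hausdorff metric over the same sets. Choose a basis $\eta_1,\dots,\eta_q$ of $\mathbb R^q$ in $Q^+$, and put $g(b)=\sum_i\exp(\eta_i^Tb)$. This function is strictly convex, so its minimizer on $\Gamma$ is unique and varies continuously. The minimizer is $Q$-minimal, because $g$ decreases strictly in the directions of $-Q^o$. ∎

**2)** For either problem $mp+1$ branches are necessary.

**Proof:** We apply ii) with $R=Z$, respectively $R=\Gamma$. In the second problem we use only matrices $B=-e\gamma^T$, with $e\in Q^o$ fixed. The only $Q$-minimal point is then $(\min_Z\gamma^Tx)\,e$.

Start with $A=0$ and $a=0$, and treat the rows in order. While row $i$ is being treated, the later rows vanish, and the earlier rows cut a polytope $T'$ of dimension $p$ out of $T$. Row $i$ is an affine function $h$ with $h\le0$ on $T'$. Thus $Z$ is the face of $T'$ on which $h$ vanishes. Initially $h=0$.

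Suppose that $\dim Z\ge1$. In the first problem let $z\in Z$ be the value of a branch. In the second, change $\gamma$ slightly so that it has a unique minimizer $z$ on $Z$; by i), this does not increase $\nu$. Choose a facet $Z'$ of $Z$ which does not contain $z$. Choose an affine function $h'\le0$ on $T'$ whose zero set in $T'$ is $Z'$.

Replacing $h$ by $h+\varepsilon h'$ changes the feasible set to $Z'$, for every $\varepsilon>0$. The former value of the branch lies outside the new set $R$, which is compact and independent of $\varepsilon$. By ii), $\nu$ decreases for small $\varepsilon$.

After $p$ such steps $Z$ is a point. If $i<m$, add a small positive constant to $h$. The feasible set has dimension $p$ again, $\nu$ does not increase, and we pass to the next row. In all, $\nu$ decreases $mp$ times and remains positive. ∎

Together, 1) and 2) give

**Theorem 4:** On a fixed $p$-dimensional polytope with $m$ variable linear inequalities, the branch number for finding a feasible point is $mp+1$. For every ordering cone $Q$, the branch number for finding a $Q$-minimal point as a function of $(A,a,B)$ is also $mp+1$.

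**Note:** For $q=1$ the theorem says that the optimal value of such a linear program consists of $mp+1$ continuous pieces, and of no fewer.

The proof also shows that exactly $(n-1)k+1$ branches are needed for an optimal strategy of the row player in an $n\times k$ matrix game. For $n\ge2$ let $T$ be the simplex of mixed strategies, and regard the columns as affine functions on $T$. Subtracting the value of the game, which is continuous, reduces the upper bound to 1). Each system used in 2) is solvable but not strictly solvable. It is therefore a game of value zero whose optimal strategies form the set $Z$, and the lower bound follows by restricting the branches to such games.
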